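# Localizing Submodularity: A Quadratic Threshold and Exact Bounds for the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-submodular maximization typically assume either that the objective has small violations of submodularity on small sets, or that it is close to a submodular function. We determine when the first kind of information implies the second. Suppose an increasing function is submodular on sets of size at most $R=K^\theta$, and solutions have size at most $K$. There is a threshold at $\theta=2$. For $\theta<2$, the function can be a factor polynomial in $K$ away from every increasing submodular function on the feasible sets, even on a ground set of polynomial size. For $\theta>2$, the worst-case factor is bounded, and asymptotically it lies between $1+1/\lfloor\theta\rfloor$ and $1+1/(\theta-2)$. The greedy algorithm needs much less. We find its exact worst-case ratio for every $R\ge K$, and show that asymptotically no algorithm with polynomially many function evaluations does better.

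## 1 Introduction

Many combinatorial problems ask for a few elements from a large ground set, and the greedy algorithm is often the first method tried. Its classical analysis rests on submodularity. Let $\Omega$ be a set of $n$ elements, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. A function $f:2^\Omega\to\mathbb R$ is submodular if $f(\{s\}\mid B)\le f(\{s\}\mid A)$ whenever $A\subseteq B$ and $s\notin B$. If $f$ is also nonnegative and increasing, then $K$ greedy iterations obtain at least a $1-1/e$ fraction of the best value of $K$ elements (Nemhauser et al. 1978).

Two lines of work relax this assumption. The first measures violations of submodularity only on the sets that appear in the analysis (Das and Kempe 2011, Zhou and Spanos 2016, Ajayi et al. 2019). These sets have at most $2K$ elements. The second assumes that the objective is close to a submodular function (Horel and Singer 2016). Ajayi et al. (2019) point to a trade-off: local metrics are cheaper and suffice for the greedy algorithm, while global information may serve other purposes.

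This leaves a basic question. Is a function with no local violations essentially a submodular function, at least on the feasible sets? If so, every result on approximating submodular objectives carries over to it. If not, local analysis covers objectives that no submodular model can describe.

In this paper, we show that the answer changes when the sets on which submodularity is known reach size about $K^2$. Above this size, we construct a submodular function within a constant factor of the objective, whatever the size of the ground set. Below it, the best factor can be polynomial in $K$. We also find the exact performance of the greedy algorithm under local submodularity, which attains the classical guarantee by size $2K$. Hence, between linear and quadratic size, the greedy algorithm keeps its full guarantee on functions that are polynomially far from submodular.

## 2 Performance Guarantees from Local Information

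Throughout, $f:2^\Omega\to\mathbb R_+$ is increasing with $f(\emptyset)=0$, and $K\ge2$ is the cardinality parameter. A set is *feasible* if it has at most $K$ elements. We write $\hat S_K$ for an optimal feasible set and $S_L$ for the greedy set after $L$ iterations. Logarithms are in base 2, and $[N]=\{1,\dots,N\}$. Proofs not given in the text are in the appendix.

### 2.1 Existing Metrics and Extension Results

**Definition 1.** (Ajayi et al. 2019) The $(\ell,k)$-pairwise violation $d(\ell,k)$ is the maximum of $f(\{s\}\mid A\cup B)-f(\{s\}\mid A)$ over $s\in\Omega$ and disjoint sets $A,B$ with $|A|=\ell$ and $|B|=k$. The submodularity violation is $\Delta(L,K)=\max_{\ell\le L}\sum_{k=0}^{K-1}d(\ell,k)$.

**Proposition 1.** (Ajayi et al. 2019) For $K\le n$ and $L<n$,
$$f(S_L)\ge\big[f(\hat S_K)-\Delta(L,K)\big]\big[1-(1-1/K)^L\big].$$

This bound involves only sets of size at most $K+L$. The next notion involves all sets.

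**Definition 2.** (Horel and Singer 2016) A function $f$ is $\epsilon$-approximately submodular if $(1-\epsilon)F\le f\le(1+\epsilon)F$ for some submodular $F$.

Chierichetti et al. (2020) compare violations with distance in the additive setting. If every submodular inequality holds up to $\epsilon$, then the distance to a submodular function is $O(\epsilon n^2)$, and it can be $\Omega(\epsilon\sqrt n)$. They allow small violations on all sets, whereas we allow none on small sets and arbitrary ones on large sets.

Seshadhri and Vondrák (2014) and Bhaskar and Kumar (2018) study when a partial function has a submodular extension, and give certificates of non-extendability. Du et al. (2008) analyze greedy covering algorithms under restricted forms of submodularity. Downie et al. (2022) restrict the sets on which a submodular function may be evaluated. Our question also has a well-studied analog for metric spaces, in which local embeddability is compared with global distortion (Charikar et al. 2010, Arora et al. 2012). We know of no earlier nontrivial bound on the quantity defined next.

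### 2.2 Proposed Bounds and the Quadratic Threshold

**Definition 3.** A function $f$ has *horizon* $R$ if it is submodular on the subsets of every set of size at most $R$. Equivalently, $d(\ell,k)\le0$ whenever $\ell+k<R$.

**Definition 4.** A *$D$-surrogate* of $f$ is an increasing submodular function $F:2^\Omega\to\mathbb R_+$ such that
$$f(S)\le F(S)\le D\,f(S)\qquad\text{for every feasible } S.$$
The *distortion* of $f$ is the infimum of such $D\ge1$. For $R\ge K$, let $D(K,R)$ be the supremum of the distortion over all functions with horizon $R$, on all finite ground sets.

The sum of the singleton values is a $K$-surrogate, so $D(K,R)\le K$. Our main result is the following.

**Theorem 1.** Fix $\theta\ge1$, let $R=\lfloor K^\theta\rfloor$, and let $K\to\infty$.

1. If $\theta<2$, then $K^{(2-\theta)/4-o(1)}\le D(K,R)\le K^{(2-\theta)/2+o(1)}$.
2. If $\theta=2$, then $D(K,R)=O(\log K)$.
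3. If $\theta>2$, then
$$1+\frac1{\lfloor\theta\rfloor}-o(1)\le D(K,R)\le1+\frac1{\theta-2}+o(1).$$

Theorem 1 follows from the next three theorems, with $\delta=1/\log K$ in (2).

**Theorem 2.** If $K\le R\le K^2$, then
$$D(K,R)\le 6\,(2+\log K)\,\frac K{\sqrt R}.\tag{1}$$
If $0<\delta\le1$ and $\delta R>K^2$, then
$$D(K,R)\le(1+\delta)\left(1+\delta+\frac{\log(K/\delta)}{\log(\delta R/K^2)}\right).\tag{2}$$
The surrogate that achieves (2) can be evaluated at any set with $O(n^2)$ evaluations of $f$.

**Theorem 3.** If $K\le R\le K^2$, then some function with horizon $R$, on at most $100R^2K^5$ elements, has distortion at least
$$\frac1{50}\left(\frac{K^2}{R\log^2K}\right)^{1/4}.$$

**Theorem 4.** For every fixed $\theta\ge1$, we have $\liminf_{K\to\infty}D(K,\lfloor K^\theta\rfloor)\ge1+1/\lfloor\theta\rfloor$.

Section 3 describes the function in Theorem 3. Theorem 4 shows that no fixed polynomial horizon makes the distortion tend to one.

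Above the threshold, local information can replace global information for any algorithm and any constraint on the feasible sets.

**Corollary 1.** Fix $\theta>2$, and let $\mathcal F$ be a family of feasible sets. Suppose an algorithm achieves ratio $\alpha$ for maximizing nonnegative, increasing, submodular functions over $\mathcal F$. Then ratio $\alpha\big(\frac{\theta-2}{\theta-1}-o(1)\big)$ is achievable for functions with horizon $\lfloor K^\theta\rfloor$, using $O(n^2)$ times as many evaluations.

To see this, run the algorithm on the surrogate. Theorem 2 also localizes the computation of distortion.

**Corollary 2.** The distortion of any $f$ can be approximated within a factor $D(K,R)$ by a linear program of size $n^{O(R)}$. For fixed $K$, this factor tends to one as $R\to\infty$.

The program minimizes $D$ over functions $g$ that are increasing and submodular on sets of size at most $R$ and satisfy $f\le g\le Df$ on feasible sets. Every surrogate of $f$ gives such a $g$. Conversely, assigning the maximum value of $g$ to all larger sets gives a function with horizon $R$, and its surrogates are surrogates of $f$ with the two factors multiplied.

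Below the threshold, the two approaches of Section 2.1 separate.

**Corollary 3.** There is a function on at most $400K^7$ elements with $\Delta(K,K)\le0$ that is $\epsilon$-approximately submodular, for $\epsilon\in[0,1)$, only if
$$\frac{1+\epsilon}{1-\epsilon}\ge\frac{K^{1/4}}{60\sqrt{\log K}}.$$

Take $R=2K$ in Theorem 3. If $F$ is as in Definition 2, then $S\mapsto(1+\epsilon)\min_{T\supseteq S}F(T)$ is increasing and submodular. Because $f$ is increasing, it is a $\frac{1+\epsilon}{1-\epsilon}$-surrogate. Thus Proposition 1 guarantees the ratio $1-1/e$ for this function, while Definition 2 applies only with $\epsilon\to1$.

### 2.3 Exact Bounds for the Greedy Algorithm

We next consider horizons too short for the classical analysis. For $K\le R$ and $1\le L\le R$, define
$$x_\ell=\min\{K,R-\ell\},\qquad a_\ell=\frac1K\prod_{i=1}^{\ell}\Big(1-\frac1{x_i}\Big)\quad(0\le\ell<R),\qquad \beta=\sum_{\ell=0}^{L-1}a_\ell .$$

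**Theorem 5.** If $f$ has horizon $R$, then $f(S_L)\ge\beta f(\hat S_K)$.

**Theorem 6.** The bound in Theorem 5 is tight. Moreover, let $c\in\{0,\dots,K-2\}$ and $n\ge K+L$. Consider any randomized algorithm that makes at most $Q$ evaluations and returns at most $L$ elements. There is a function with horizon $R$ on which, with probability at least $1-(Q+1)(KR/n)^{c+1}$, the returned set has value at most
$$\frac{K-1}{K-1-c}\,\beta f(\hat S_K).$$

For $R\ge K+L-1$ we have $\beta=1-(1-1/K)^L$. For $R=L=K$, where only feasible sets are constrained, $\beta=1/2$. More generally, if $L=K$ and $R/K\to1+u$ with $u\in[0,1]$, then
$$\beta\longrightarrow1-\tfrac12(1+u^2)e^{-u}\qquad(K\to\infty).$$
A horizon of $1.5K$ already gives about $0.621$. Taking $n=(KR)^2$ and $c=\lfloor\sqrt K\rfloor$ in Theorem 6 shows that polynomially many evaluations cannot improve this curve.

The proof of Theorem 5 shrinks the optimal set as the greedy set grows, as in the analysis of $k$-submodular maximization by Ohsaka and Yoshida (2015). Theorem 6 uses the hidden-set method of Nemhauser and Wolsey (1978).

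## 3 Illustrative Example: Sensor Placement

We now construct the function in Theorem 3. The elements are sensors whose readings obey linear relations, and the objective is essentially the expected number of independent readings.

The construction places Reed–Solomon checks on an expanding set system, as in expander codes (Sipser and Spielman 1996). It admits only relations with short derivations, as in the lower bounds of Grigoriev (2001) and Schoenebeck (2008). The additional idea is to activate a random set of sensor types. A fixed set of $R$ sensors then almost never contains enough active sensors, of enough different types, to expose an inconsistency.

Let $K\le R\le K^2$ and $N\le K$, and put
$$q=\lceil\sqrt R\,\rceil,\qquad a=\lceil7\log K\rceil,\qquad m=100R^2K^4 .$$
Let $C$ be a set of $m$ *sites*.

**Lemma 1.** There are $N$ partitions of $C$ into blocks of size $K$, called *lines*, such that any $t\le2R$ lines cover at least $t(K-2)$ sites.

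A line $\Lambda$ in the $j$th partition has *direction* $\operatorname{dir}(\Lambda)=j$. The ground set is $\Omega=C\times[N]$, where $(c,j)$ is the sensor of *type* $j$ at site $c$.

Choose $I\subseteq[N]$ by including each type independently with probability $1/q$. A line is *active* if its direction is in $I$. Set $r(\Lambda)=6q+4$ for active lines and $r(\Lambda)=8$ for the others.

Number the sites of each line from $1$ to $K$. Let $Z_\Lambda\subseteq\mathbb R^C$ consist of the vectors supported on $\Lambda$ that are orthogonal, under this numbering, to all polynomials of degree less than $r(\Lambda)$. Then $\dim Z_\Lambda\ge K-r(\Lambda)$. By interpolation, every nonzero vector in $Z_\Lambda$ has more than $r(\Lambda)$ nonzero entries.

For $v\in\mathbb R^{C\times I}$ and a real polynomial $P$, define $v^P\in\mathbb R^C$ by $v^P(c)=\sum_{j\in I}P(j)v(c,j)$.

**Definition 5.** A vector $v\in\mathbb R^{C\times I}$ is a *relation* if there are vectors $z_{\Lambda,j}\in Z_\Lambda$, one for each line $\Lambda$ and each $j\in I$, such that:

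- **(R1)** $v^P=\sum_\Lambda z_\Lambda^P$ for every $P$ of degree less than $3a$, where $z^P_\Lambda=\sum_{j\in I}P(j)z_{\Lambda,j}$;
- **(R2)** $z_{\Lambda,j}=0$ when $j=\operatorname{dir}(\Lambda)$;
- **(R3)** at most $R$ lines $\Lambda$ have $z_{\Lambda,j}\ne0$ for some $j$;
- **(R4)** at most $a$ types $j$ have $z_{\Lambda,j}\ne0$ for some active line $\Lambda$.

For $S\subseteq\Omega$, let $S_I=S\cap(C\times I)$, and define
$$g_I(S)=|S_I|-\dim\operatorname{span}\{\text{relations supported on }S_I\},\qquad g(S)=q\,\mathbb E_I[g_I(S)].$$

A sum of relations need not be a relation, because of (R3) and (R4). On a fixed small set, however, it almost always is.

**Lemma 2.** Fix $S$ with $|S|\le R$. With probability at least $1-2^{-a}$, the function $g_I$ is a matroid rank function on the subsets of $S$.

**Lemma 3.** For every site $c$, line $\Lambda$ and type $j\neq\operatorname{dir}(\Lambda)$,
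$$g(\{c\}\times[N])\le3aq,\qquad g(\Lambda\times\{j\})\le16,\qquad g(\Lambda\times\{\operatorname{dir}(\Lambda)\})=K .$$

Thus the sensors at a site are redundant, and along each line all types but one are redundant. Under global submodularity, these facts would force the remaining type to be redundant on average.

**Lemma 4.** Every increasing submodular $F$ with $F(\emptyset)=0$ satisfies
$$\sum_\Lambda F(\Lambda\times\{\operatorname{dir}(\Lambda)\})\le\sum_\Lambda\ \sum_{j<\operatorname{dir}(\Lambda)}F(\Lambda\times\{j\})+\sum_{c\in C}F(\{c\}\times[N]).$$

Every set in this inequality is feasible, but its proof passes through sets of size up to $KN$. For $N\approx\sqrt{aqK}$, the function $g$ violates it by a factor of order $\sqrt{K/(aq)}$. By Lemma 2, a small concave correction gives $g$ horizon $R$, and Theorem 3 follows.

## 4 Conclusion

Local submodularity has two scales. A horizon linear in $K$ gives the greedy algorithm its classical guarantee, and Theorem 5 gives the exact loss for shorter horizons. A horizon of about $K^2$ is needed before the objective must resemble a submodular function, and any larger power of $K$ suffices up to a constant factor.

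Our bounds locate the threshold but do not determine $D(K,R)$ exactly. Below the threshold, the exponent of $K^2/R$ lies between $1/4$ and $1/2$. Above it, the two bounds on $D(K,R)-1$ agree only to leading order in $1/\theta$. We also do not know whether $D(K,K^2)$ is bounded.

## Appendix

We write $A+s$ for $A\cup\{s\}$. To establish horizon $R$, it suffices to check
$$f(A+s)+f(A+t)\ge f(A)+f(A+s+t)\tag{3}$$
for distinct $s,t\notin A$ with $|A|+2\le R$.

**Lemma 5.** If $f$ has horizon $R$ and $V>0$, then $G(S)=\min\{V,\ f(S)+V|S|/R\}$ is increasing and submodular on all of $2^\Omega$.

**Proof:** Monotonicity is clear. If $G(A+s)=V$, then $G(A+s+t)=V$, and (3) for $G$ follows from $G(A+t)\ge G(A)$. The case $G(A+t)=V$ is symmetric. Otherwise $|A|+1<R$, so (3) holds for $f(S)+V|S|/R$. Truncating at $V$ leaves the left side unchanged and cannot increase the right side. $\square$

**Lemma 6.** Let $f$ have horizon $R\ge K$, and let $W\subseteq\Omega$ have all its singleton values in $[u/\lambda,u]$, where $u>0$. The restriction of $f$ to $W$ has a $(1+\lambda K^2/R)$-surrogate. If $R\le K^2$, it also has a $\big(2(1+\lambda)K/\sqrt R\big)$-surrogate.

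**Proof:** Let $S\subseteq W$ be feasible and nonempty, so that $u/\lambda\le f(S)\le Ku$. With $V=Ku$, Lemma 5 gives
$$f(S)\le G(S)\le f(S)+K^2u/R\le(1+\lambda K^2/R)f(S).$$

For the second claim, let $p=\sqrt R/K$ and $V=pKu$, so $V\ge u$. Let $T$ contain each element independently with probability $p$. The function $F(S)=\frac2p\,\mathbb E[G(S\cap T)]$ is increasing and submodular, and
$$F(S)\le\frac2p\Big(f(S)+\frac{VpK}R\Big)=\frac2p\big(f(S)+u\big)\le\frac{2(1+\lambda)}p f(S).$$

For the lower bound, order $S$ and let $y_s\in[0,u]$ be the marginal value of $s$ given its predecessors. Put $X=\sum_{s\in S\cap T}y_s$. Submodularity on the subsets of $S$ gives $f(S\cap T)\ge X$. Moreover, $\mathbb EX=pf(S)\le V$ and
$$\mathbb E[X^2]\le(\mathbb EX)^2+u\,\mathbb EX\le2V\,\mathbb EX .$$
Since $\min\{V,X\}\ge X-X^2/(4V)$, we get $\mathbb E[G(S\cap T)]\ge\mathbb EX/2$. Hence $F(S)\ge f(S)$. $\square$

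**Proof of Theorem 2:** Write $w(s)=f(\{s\})$. Elements with $w(s)=0$ do not affect $f$ on feasible sets, and we ignore them. We use the shifting technique of Hochbaum and Maass (1985) on the logarithms of the weights.

Fix $\lambda>1$, choose $\xi$ uniformly in $[0,1)$, and define the classes
$$W_i=\{s:\lambda^{i-1+\xi}<w(s)\le\lambda^{i+\xi}\},\qquad i\in\mathbb Z .$$
For each nonempty class, let $F_i$ be a $D_0$-surrogate from Lemma 6, taking $u$ to be the largest weight in the class. Define
$$F(S)=\mathbb E_\xi\sum_iF_i(S\cap W_i).$$
This function is increasing and submodular. For feasible $S$, subadditivity gives $F(S)\ge\mathbb E_\xi\sum_if(S\cap W_i)\ge f(S)$.

Let $S$ be feasible and nonempty, and let $\mu\le f(S)$ be its largest weight. The expected number of class intervals that meet $(\delta\mu/K,\mu]$ is at most $1+\log(K/\delta)/\log\lambda$. Each such class has $f(S\cap W_i)\le f(S)$. The elements of $S$ in all other classes have total weight at most $\delta\mu$. Therefore
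$$F(S)\le D_0\Big(1+\delta+\frac{\log(K/\delta)}{\log\lambda}\Big)f(S).$$

For (1), take $\lambda=2$, $\delta=1$ and $D_0=6K/\sqrt R$. For (2), take $\lambda=\delta R/K^2$ and $D_0=1+\delta$. In the latter case each $F_i$ needs one evaluation of $f$ once the singleton values are known. As $\xi$ varies there are at most $n+1$ different partitions, each with at most $n$ nonempty classes. $\square$

**Proof of Lemma 1:** Obtain the partitions by cutting $N$ independent uniformly random orderings of $C$ into consecutive blocks. Fix $t\le2R$ block positions and reveal their $tK$ entries one at a time. Since $tK\le m/2$, each entry repeats an earlier site with conditional probability at most $2tK/m$. The probability of at least $2t$ repeats is thus at most
$$\binom{tK}{2t}\Big(\frac{2tK}m\Big)^{2t}\le\Big(\frac{etK^2}m\Big)^{2t}.$$
There are $Nm/K\le m$ lines, and hence at most $m^t$ choices of positions. The total failure probability is at most
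$$\sum_{t=1}^{2R}\Big(\frac{e^2t^2K^4}m\Big)^t\le\sum_{t\ge1}\Big(\frac{4e^2}{100}\Big)^t<1.\qquad\square$$

**Lemma 7.** Among any $t\le2R$ lines, there are at most $4t$ pairs $(c,\Lambda)$ such that $c$ lies on $\Lambda$ and on another of these lines. Consequently, if $z_\Lambda\in Z_\Lambda$ and at most $2R$ of these vectors are nonzero, then
$$\Big|\operatorname{supp}\sum_\Lambda z_\Lambda\Big|\ge\sum_{\Lambda:\,z_\Lambda\ne0}\big(r(\Lambda)-3\big).\tag{4}$$

**Proof:** Suppose site $c$ lies on $k_c$ of the lines. Lemma 1 gives $\sum_{c:k_c\ge1}(k_c-1)\le2t$, so $\sum_{c:k_c\ge2}k_c\le4t$. Apply this to the lines with $z_\Lambda\neq0$. Each such vector has at least $r(\Lambda)+1$ nonzero entries, and entries at unshared sites cannot cancel. $\square$

**Proof of Lemma 2:** Let $n_j$ be the number of sensors of type $j$ in $S$. Put $\tau=6q/a$ and
$$X=\sum_{j\in I}\min\{1,n_j/\tau\}.$$
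This is a sum of independent variables in $[0,1]$, with mean at most $R/(q\tau)\le a/6$. The Chernoff bound gives $\Pr[X\ge a]\le(e/6)^a\le2^{-a}$.

Assume $X<a$, and let $J=\{j\in I:n_j\ge\tau\}$. Then
$$|J|\le a,\qquad\sum_{j\in I\setminus J}n_j\le a\tau=6q.\tag{5}$$

We claim that the relations supported on $S_I$ form a linear subspace. Closure under scaling is clear. Let $v$ be a sum of two such relations, and add their representations. The result satisfies (R1) and (R2) and uses at most $2R$ lines. The set $H$ of types that it uses on active lines has $|H|\le2a$.

*Condition (R4).* Suppose $j\in H\setminus J$. Since $|H\cup J|\le3a$, there is a polynomial $P$ of degree less than $3a$ with $P(j)=1$ that vanishes on the rest of $H\cup J$. It vanishes on $J$, so (5) gives $|\operatorname{supp}v^P|\le6q$.

For every active line, $z^P_\Lambda=z_{\Lambda,j}$, and at least one of these vectors is nonzero because $j\in H$. Now (R1) and (4) give $|\operatorname{supp}v^P|\ge6q+1$, a contradiction. Hence $H\subseteq J$, and (R4) holds.

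*Condition (R3).* If a line has $z_\Lambda^P=0$ for every $P$ of degree less than $3a$, replace all its vectors $z_{\Lambda,j}$ by zero. This preserves (R1), (R2) and (R4).

For each remaining line, the polynomials with $z^P_\Lambda=0$ form a proper subspace. Finitely many proper subspaces cannot cover a real vector space, so some $P$ has $z_\Lambda^P\ne0$ for all remaining lines. Since $|\operatorname{supp}v^P|\le|S|\le R$, inequality (4) shows that at most $R$ lines remain. This proves the claim.

Let $\mathcal N$ be this subspace. For $T\subseteq S$, the relations supported on $T_I$ are exactly $\mathcal N\cap\mathbb R^{T_I}$. Thus $g_I(T)$ is the dimension of the image of $\mathbb R^{T_I}$ in $\mathbb R^{S_I}/\mathcal N$, which is the rank function of a linear matroid. $\square$

**Proof of Lemma 3:** Consider the vectors supported on $\{c\}\times I$ that satisfy $v^P=0$ for all $P$ of degree less than $3a$. They are relations, with all $z_{\Lambda,j}=0$, and they form a subspace of codimension at most $3a$. Hence $g_I(\{c\}\times[N])\le3a$.

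Next let $j\ne\operatorname{dir}(\Lambda)$. If $j\notin I$, then $g_I(\Lambda\times\{j\})=0$. If $j\in I$, every vector of $Z_\Lambda$, placed in type $j$, is a relation, so $g_I(\Lambda\times\{j\})\le r(\Lambda)$. The events $j\in I$ and $\operatorname{dir}(\Lambda)\in I$ are independent, and $q\ge2$. Therefore
$$g(\Lambda\times\{j\})\le8+\frac{6q+4}q\le16 .$$

Finally let $j=\operatorname{dir}(\Lambda)$. It suffices to show that, when $j\in I$, every relation $v$ supported on $\Lambda\times\{j\}$ is zero. Choose $P$ of degree at most $a$ with $P(j)=1$ that vanishes on the other types counted in (R4). Then $v^P=v(\cdot,j)$ is supported on $\Lambda$. Since $\Lambda$ is active, $z^P_\Lambda=z_{\Lambda,j}$, which is zero by (R2).

Suppose $t\le R$ other lines $\Lambda'$ have $z^P_{\Lambda'}\ne0$. Each of these vectors is nonzero on at least nine sites. Every such site lies on $\Lambda$ or on another of the $t$ lines, because $v^P$ vanishes off $\Lambda$. Lemma 7, applied to all $t+1$ lines, gives $9t\le4(t+1)$. Thus $t=0$ and $v=0$. $\square$

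**Proof of Lemma 4:** Let $\Lambda$ have direction $i$. Monotonicity and submodularity give
$$F(\Lambda\times\{i\})\le F(\Lambda\times[i])\le\sum_{j<i}F(\Lambda\times\{j\})+\sum_{c\in\Lambda}F\big(\{(c,i)\}\mid\{c\}\times[i-1]\big).$$
Sum over all lines. Each site $c$ lies on exactly one line of each direction, so its marginal terms telescope to $F(\{c\}\times[N])$. $\square$

**Proof of Theorem 3:** Note that $aq\le16\sqrt R\log K$. If $aq>K$, the claimed bound is less than one and there is nothing to prove. Otherwise take $N=\lceil\sqrt{aqK}\,\rceil\le K$. For $|S|\le R$, define
$$f(S)=g(S)+\frac1{KR}\sum_{i=0}^{|S|-1}(R-i),$$
and assign the largest of these values to every larger set.

We have $0\le g_I(S)\le|S|$. By Lemma 2, on sets of size at most $R$ the function $g$ violates (3), or monotonicity, by at most $2Rq\,2^{-a}$. This is at most $1/(KR)$, because $q\le K$, $R\le K^2$ and $2^a\ge K^7$. The added term has increments at least $1/(KR)$ and second differences equal to $-1/(KR)$. Hence $f$ is increasing and has horizon $R$.

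The added term is at most one on feasible sets. By Lemma 3,
$$f(\{c\}\times[N])\le4aq,\qquad f(\Lambda\times\{j\})\le17\quad(j\ne\operatorname{dir}(\Lambda)),\qquad f(\Lambda\times\{\operatorname{dir}(\Lambda)\})\ge K .$$

Apply Lemma 4 to a $D$-surrogate. There are $m/K$ lines in each direction, so
$$Nm\le D\Big(\frac mK\cdot\frac{17N(N-1)}2+4aqm\Big).$$
Dividing by $Nm$ gives
$$1\le D\Big(\frac{17(N-1)}{2K}+\frac{4aq}N\Big)\le\frac{25}2D\sqrt{\frac{aq}K}\le50D\Big(\frac{R\log^2K}{K^2}\Big)^{1/4}.$$
The ground set has $Nm\le100R^2K^5$ elements. $\square$

**Proof of Theorem 4:** We define $f$ as a minimum over small families of blocks, following an idea from the matroid construction of Balcan and Harvey (2018). Let $h=\lfloor\theta\rfloor$, fix $\eta\in(0,1/2)$, let $K$ be sufficiently large, and put $b=K-1$.

*Blocks.* The ground set consists of the nodes of $K$ complete $b$-ary trees of depth $h$. A node $v$ of depth $i$ has weight $w(v)=((1-\eta)b)^{-i}$. There are two kinds of blocks, each of size $K$ and each with a credit $\kappa$.

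- The *family* of an internal node $v$ consists of $v$, its head, and its children $\operatorname{ch}(v)$. Its credit is $w(v)=(1-\eta)w(\operatorname{ch}(v))$.
- The leaves are partitioned into $b^h$ *columns*, each containing one leaf of each tree. The credit of a column $A$ is $(1-\eta)w(A)$.

A *bottom block* is a block that contains leaves. Its credit is $1-\eta$ times the weight of its leaves. There are at most $3b^h$ bottom blocks, and every leaf lies in exactly two.

*Choice of columns.* Let $t_0=\lfloor\eta^2b^h/240\rfloor$. We choose the columns so that, among any $t\le2t_0$ bottom blocks, at most $\eta bt/4$ leaves lie in two of them.

Match the leaves of each tree to the columns uniformly and independently. Fix $t$ bottom blocks, and put $x=t/b^h\le\eta^2/120$ and $k=\lceil\eta bt/4\rceil$. The chosen families contain at most $tb$ leaves. Any $k$ specified leaves all fall in chosen columns with probability at most $x^k$. The failure probability for these blocks is therefore at most
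$$\binom{tb}kx^k\le(4ex/\eta)^k\le x^{k/2}\le x^{\eta bt/8}.$$
There are at most $(3e/x)^t\le x^{-2t}$ choices of blocks. When $\eta b\ge24$, the total failure probability is at most $\sum_{t\ge1}120^{-t}<1$.

*The function.* For a set $J$ of blocks, put
$$\Phi(S,J)=w\Big(S\cup\bigcup_{A\in J}A\Big)-\sum_{A\in J}\kappa(A).$$
Let $f(S)$ be the minimum of $\Phi(S,J)$ over all $J$ with at most $t_0$ bottom blocks. Clearly $f$ is increasing.

Suppose $J$ has at most $2t_0$ bottom blocks. Call a leaf of a block in $J$ *covered* if it lies in $S$ or in another block of $J$. If at most an $\eta$ fraction of the leaves of a bottom block are covered, deleting that block does not increase $\Phi(S,J)$. Repeat such deletions as long as possible, and call the result *pruned*.

If $t$ bottom blocks remain and $S$ contains $\sigma$ leaves, counting covered leaves gives $\eta bt\le2\sigma+\eta bt/2$. Hence
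$$t\le\frac{4\sigma}{\eta b}.\tag{6}$$

Let $R=\lfloor K^\theta\rfloor$. Since $\theta<h+1$, we have $4R/(\eta b)\le t_0$ for large $K$. By (6), $\Phi(S,J)\ge f(S)$ whenever $|S|\le R$ and $J$ has at most $2t_0$ bottom blocks. If $|S\cup S'|\le R$, and $J,J'$ attain $f(S),f(S')$, then
$$f(S)+f(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').$$
Thus $f$ has horizon $R$.

*Values.* We claim $f(S)=w(S)$ when $S$ is empty, the set of roots, or a set $\operatorname{ch}(v)$. The choice $J=\emptyset$ gives $f(S)\le w(S)$.

For the reverse inequality, take a pruned minimizer $J$. By (6), it has at most $4/\eta$ bottom blocks. A column meets $S$, and each family, in at most one leaf. A column in $J$ would therefore have at most $1+4/\eta\le\eta b$ covered leaves. So $J$ contains only families.

Now $\Phi(S,J)$ is the weight of the nodes of $S\cup\bigcup_{A\in J}A$ that are not heads of families in $J$. Start from $S$ and repeatedly replace such a head by its children. No node of $S$ is an ancestor of another, so the weight never decreases. The process ends in a set of nodes counted by $\Phi(S,J)$. Hence $\Phi(S,J)\ge w(S)$, which proves the claim.

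Taking $J=\{A\}$ also gives $f(A)\le w(\operatorname{ch}(v))$ for the family $A$ of $v$, and $f(A)\le\eta w(A)$ for a column $A$.

*Distortion.* Let $F$ be a $D$-surrogate. Build $\Omega$ by adding the columns and then the internal nodes from the bottom up. This gives
$$K\le F(\text{roots})\le F(\Omega)\le\sum_{\text{columns }A}F(A)+\sum_{v\text{ internal}}F(\{v\}\mid\operatorname{ch}(v)).$$
Each level has total weight at most $K(1-\eta)^{-h}$, and $F(\{v\}\mid\operatorname{ch}(v))\le(D-1)w(\operatorname{ch}(v))$. Thus $(1-\eta)^h\le D\eta+(D-1)h$, that is,
$$D\ge\frac{h+(1-\eta)^h}{h+\eta}.$$
Letting $K\to\infty$ and then $\eta\to0$ completes the proof. $\square$

**Proof of Theorem 5:** Let $\gamma_\ell=f(S_{\ell+1})-f(S_\ell)$. We construct sets $O_\ell$ with $|O_\ell|\le x_\ell$ for $0\le\ell<L$, starting from $O_0=\hat S_K$. Put $h_\ell=f(O_\ell\mid S_\ell)/x_\ell$. Since $|S_\ell\cup O_\ell|\le R$, submodularity on this set and the greedy rule give $\gamma_\ell\ge h_\ell$.

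Let $\ell\le L-2$. If $|O_\ell|\le x_{\ell+1}$, set $O_{\ell+1}=O_\ell$. Otherwise $|O_\ell|=x_\ell=x_{\ell+1}+1$. By submodularity, the losses in $f(O_\ell\mid S_\ell)$ from deleting single elements sum to at most $x_\ell h_\ell$. Obtain $O_{\ell+1}$ by deleting the element with the smallest loss.

In both cases $f(O_{\ell+1}\mid S_\ell)\ge x_{\ell+1}h_\ell$. By monotonicity, $f(O_{\ell+1}\mid S_{\ell+1})\ge f(O_{\ell+1}\mid S_\ell)-\gamma_\ell$, so
$$h_{\ell+1}\ge h_\ell-\gamma_\ell/x_{\ell+1}.$$

Define $c_{L-1}=1$ and $c_\ell=1+(1-1/x_{\ell+1})c_{\ell+1}$. Backward induction shows that $c_\ell\le x_\ell$. It also shows that $\sum_{i=\ell}^{L-1}\gamma_i\ge c_\ell h_\ell$, since
$$\gamma_\ell+c_{\ell+1}h_{\ell+1}\ge\Big(1-\frac{c_{\ell+1}}{x_{\ell+1}}\Big)\gamma_\ell+c_{\ell+1}h_\ell\ge c_\ell h_\ell .$$
Finally, $c_0=K\beta$ and $h_0=f(\hat S_K)/K$. $\square$

**Proof of Theorem 6:** Let $\varphi(y)=\sum_{\ell<y}a_\ell$ and $a_R=0$. Fix $O\subseteq\Omega$ with $|O|=K$. For $|S|\le R$, put
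$$z=\max\{|S\cap O|-c,\,0\},\qquad y=|S|-z,\qquad f_O(S)=\varphi(y)+za_y .$$
For $|S|>R$, put $f_O(S)=R/K$.

Let $|S|<R$. An element of $O\setminus S$ has marginal value $a_y$. Any other element outside $S$ has marginal value $a_y$ if $z=0$, and $a_y(1-z/x_{y+1})$ if $z\ge1$. In the last case $z\le x_{y+1}$.

As $S$ grows, $y$ and $z$ do not decrease, while $a_y$ and $x_{y+1}$ do not increase. All these marginal values therefore lie in $[0,1/K]$ and are nonincreasing in $S$. Hence $f_O$ is increasing and has horizon $R$.

For $c=0$, the optimal value is $f_O(O)=1$. With ties broken against $O$, the greedy algorithm obtains $\varphi(L)=\beta$. This proves tightness.

For general $c$, the inequality $x_i\ge K-i$ gives
$$f_O(O)\ge Ka_c\ge\frac{K-1-c}{K-1}.$$
Let $f_*(S)=\varphi(|S|)$ for $|S|\le R$, and $f_*(S)=R/K$ otherwise. Choose $O$ uniformly at random. For a fixed set $S$, we can have $f_O(S)\ne f_*(S)$ only if $|S|\le R$ and $|S\cap O|>c$. This has probability at most $(KR/n)^{c+1}$.

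Fix the random choices of the algorithm and run it on $f_*$. With probability at least $1-(Q+1)(KR/n)^{c+1}$, the functions $f_O$ and $f_*$ agree on all its queries and on its output. In that event it returns the same set on $f_O$, with value at most $\varphi(L)=\beta$. Averaging over the random choices of the algorithm yields a fixed $O$ with the stated property. $\square$
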